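# The Exact Threshold for Global Convergence of Inexact Policy Iteration Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact policy iteration (iPI) for finite discounted Markov decision processes (MDPs), where each policy evaluation stops once its residual has been reduced by a factor $\alpha$. Gargiani, Sieber, Balta, Liao-McPherson and Lygeros showed that, for discount factor $\gamma$ and $\alpha<(1-\gamma)/(1+\gamma)$, these methods converge locally and approach a neighborhood of the solution globally. We determine exactly when they converge globally to the solution itself. For every $\gamma\in(0,1)$ and $n\ge2$, iPI converges on all MDPs with $n$ states, from all starting points and with all inner solvers, if and only if
$$\alpha<\frac{(1-\gamma)^2}{1+2\gamma-\gamma^2-2\gamma^n}.$$
Below this threshold we give an explicit global linear rate, with no structural assumptions on the MDP and no safeguard in the algorithm. At the threshold and above it, the method can cycle on a deterministic MDP with two actions. Finally, we show that the obstruction also affects a standard inner solver: iPI with GMRES converges on all finite MDPs if and only if $\alpha\le(1-\gamma)^2/(1+2\gamma-\gamma^2)$.

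**Keywords:** Dynamic Programming, Inexact Policy Iteration, Global Convergence, GMRES

## 1 Introduction

Policy iteration (PI) solves a discounted Markov decision process (MDP) through a sequence of linear systems, each with one unknown per state [2, 11]. On large state spaces these systems are usually solved only approximately. Optimistic policy iteration does so with a fixed number of value iteration steps, and its global convergence follows from the monotonicity of those steps [2, Chapter 2]. Krylov methods such as GMRES [12] are often much faster, but they are not monotone.

Since PI is a semismooth Newton method, the inner solver can be stopped with the relative residual test of inexact Newton methods [4]. This gives the inexact policy iteration (iPI) methods introduced in [5], analysed in [6] and implemented in the solver madupite [7]. Let $\alpha$ be the parameter of the test and $\gamma$ the discount factor. For $\alpha<(1-\gamma)/(1+\gamma)$, the main results of [6] are local linear convergence (Theorem 13) and global convergence to a ball around the solution (Theorem 16). The radius of this ball is proportional to the bound on the stage-costs and does not vanish as $\alpha\to0$. Convergence to the solution from any starting point is obtained there only under extra conditions on the discount factor, the costs or the iterates, and a better global analysis is listed as future work.

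Global guarantees are available for modified schemes. Alphonse et al. [1] compare each inexact Newton step with a fixed-point step, and Zhou, Mo and Yu [13] add a direction correction and a line search. Closer to our analysis are the error bounds for approximate PI of Bertsekas and Tsitsiklis [3, Section 6.2] and Munos [10]. Munos bounds the asymptotic loss by $2\gamma/(1-\gamma)^2$ times the evaluation residual, which points to a sufficient condition on $\alpha$ of order $(1-\gamma)^2$. However, these bounds do not account for the number of states. Moreover, the examples that make them tight [3, 9] use errors of a prescribed size on an infinite chain, whereas in iPI the admissible error shrinks with the Bellman residual.

We determine the exact range of global convergence of the unmodified method. The contributions are:

- global linear convergence to the solution, for every discount factor and inner solver, when $\alpha$ is below an explicit threshold that depends on $\gamma$ and on the number $n$ of states (Theorem 4),
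- a matching cycle for every $\gamma$ and every $n\ge2$ (Theorem 6),
- the exact threshold over all finite MDPs when the inner solver is GMRES (Theorem 9).

Section 2 recalls the setting. Section 3 introduces a potential function that controls the Bellman residual and yields the dependence on $n$. Section 4 proves global convergence and then constructs cycles for preconditioned Richardson iterations and for GMRES. Section 5 evaluates the thresholds numerically.

### 1.1 Notation

We write $\|\cdot\|$ for the infinity-norm and its induced matrix norm, $\|\cdot\|_2$ for the Euclidean norm, and $e$ for the vector of ones. Inequalities between vectors hold componentwise. All polynomials are real. The space $\mathbb R[x]/(\chi)$ consists of the remainders modulo $\chi$, and a polynomial used as an element of this space stands for its remainder.

## 2 Discounted Markov Decision Processes with Finite Spaces

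Consider an MDP with a set $\mathcal S$ of $n$ states, finitely many actions and discount factor $\gamma\in(0,1)$. A policy $\pi$ selects an action in each state, and thereby defines a cost vector $g^\pi$ and a row-stochastic matrix $P^\pi$. The Bellman operators are
$$T_\pi V=g^\pi+\gamma P^\pi V,\qquad TV=\min_\pi T_\pi V.$$
Their fixed points are the cost $V^\pi$ of $\pi$ and the optimal cost $V^*\le V^\pi$. A policy is *greedy* for $V$ if $T_\pi V=TV$, and *optimal* if $V^\pi=V^*$.

Both operators are monotone $\gamma$-contractions in the infinity-norm and satisfy
$$T_\pi(V+te)=T_\pi V+\gamma te,\qquad T(V+te)=TV+\gamma te\qquad(t\in\mathbb R),\tag{1}$$
see [2, Chapter 1]. In particular, $V$ and $V+te$ have the same greedy policies. We will use the following standard property of the set $\mathcal D=\{W\in\mathbb R^n: TW\le W\}$.

**Proposition 1.** *If $W\in\mathcal D$, then $W\ge TW\ge T^2W\ge\dots\ge V^*$. If moreover $\pi$ is greedy for $W$, then $V^*\le V^\pi\le TW$.*

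*Proof.* By monotonicity, $T^jW$ decreases to its limit $V^*$. Since $T_\pi W=TW\le W$, the sequence $T_\pi^jW$ likewise decreases to $V^\pi$. ∎

## 3 A Potential Function for the Bellman Residual

Let $r(V)=V-TV$ and $r^\pi(V)=V-T_\pi V$. Then $r(V)\ge r^\pi(V)$, with equality when $\pi$ is greedy for $V$. Contractivity gives
$$\|V-V^\pi\|\le\frac{\|r^\pi(V)\|}{1-\gamma},\qquad \frac{\|r(V)\|}{1+\gamma}\le\|V-V^*\|\le\frac{\|r(V)\|}{1-\gamma}.\tag{2}$$

A large residual in one state means that the next Bellman update lowers the value of that state by a large amount, and evaluation errors need time to restore it. To measure this effect, we read each state after a different number of updates. Define
$$\Psi(W)=\max_{\tau}\sum_{i\in\mathcal S}\Big[(T^{\tau(i)}W)(i)-V^*(i)\Big],\qquad \sigma=1+\gamma+\dots+\gamma^{n-1},$$
where $\tau$ ranges over the bijections from $\mathcal S$ to $\{0,\dots,n-1\}$.

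**Lemma 2.** *The function $\Psi$ is monotone, and $\Psi(W+te)=\Psi(W)+\sigma t$ for all $W\in\mathbb R^n$ and $t\in\mathbb R$. If $W\in\mathcal D$, then $0\le\Psi(W)\le\sigma\|W-V^*\|$ and*
$$\Psi(TW)\le\Psi(W)-\|r(W)\|.\tag{3}$$

*Proof.* The first two claims follow from the monotonicity of $T$ and from (1), because $\sum_i\gamma^{\tau(i)}=\sigma$ for every $\tau$. For $W\in\mathcal D$ we have $0\le T^jW-V^*\le\gamma^j\|W-V^*\|e$, which gives the bounds on $\Psi(W)$.

To prove (3), let $\tau$ attain the maximum in $\Psi(TW)$. Since $r(W)\ge0$, some state $s$ has $r(W)(s)=\|r(W)\|$. Move $s$ to the front of the ordering by setting
$$\tau'(s)=0,\qquad \tau'(i)=\tau(i)+1\ \text{ if }\tau(i)<\tau(s),\qquad \tau'(i)=\tau(i)\ \text{ if }\tau(i)>\tau(s).$$
This is a bijection with $\tau'\le\tau+1$. Proposition 1 therefore gives $(T^{\tau'(i)}W)(i)\ge(T^{\tau(i)+1}W)(i)$ for $i\ne s$, and
$$(T^{\tau'(s)}W)(s)=(TW)(s)+\|r(W)\|\ge(T^{\tau(s)+1}W)(s)+\|r(W)\|.$$
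Summing over the states yields (3). ∎

## 4 Inexact Policy Iteration Methods

Starting from $V_0\in\mathbb R^n$, an iPI method repeats two steps. It extracts a policy $\pi_{k+1}$ that is greedy for $V_k$. It then runs an inner solver on $(I-\gamma P^{\pi_{k+1}})V=g^{\pi_{k+1}}$, initialized at $V_k$, until it finds $V_{k+1}$ with
$$\|r^{\pi_{k+1}}(V_{k+1})\|\le\alpha\,\|r(V_k)\|.\tag{4}$$
Here $\alpha\in(0,1)$. We call any sequence $\{V_k\}$ that satisfies (4) for some choice of greedy policies an *iPI sequence with parameter $\alpha$*. The thresholds are
$$\bar\alpha_n=\Big(\frac{2\sigma}{1-\gamma}-1\Big)^{-1}=\frac{(1-\gamma)^2}{1+2\gamma-\gamma^2-2\gamma^n},\qquad \bar\alpha_\infty=\frac{(1-\gamma)^2}{1+2\gamma-\gamma^2}.$$
The sequence $\bar\alpha_n$ decreases strictly from $\bar\alpha_1=(1-\gamma)/(1+\gamma)$ to $\bar\alpha_\infty$.

### 4.1 Global and Local Convergence

The iterates need not belong to $\mathcal D$. As in the classical analysis of optimistic policy iteration [2, Chapter 2], we shift them into $\mathcal D$ by a multiple of $e$. Set
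$$R_k=\|r(V_k)\|,\qquad \varepsilon_0=R_0,\qquad \varepsilon_{k+1}=\alpha R_k,\qquad W_k=V_k+\frac{\varepsilon_k}{1-\gamma}\,e.$$

**Lemma 3.** *For every iPI sequence and every $k\ge0$, we have $r(W_k)=r(V_k)+\varepsilon_ke\ge0$, so that $W_k\in\mathcal D$. In addition,*
$$V^*\le V^{\pi_{k+1}}\le TW_k,\qquad W_{k+1}\le TW_k+\frac{2\varepsilon_{k+1}}{1-\gamma}\,e.\tag{5}$$

*Proof.* The identity follows from (1). Non-negativity is clear for $k=0$. For $k\ge1$ it follows from $r(V_k)\ge r^{\pi_k}(V_k)\ge-\varepsilon_ke$. Since $\pi_{k+1}$ is greedy for $W_k$, Proposition 1 gives the first part of (5). By (2) and (4), $V_{k+1}\le V^{\pi_{k+1}}+\varepsilon_{k+1}e/(1-\gamma)$, which gives the second part. ∎

**Theorem 4 (global convergence).** *Consider any MDP with $n$ states and discount factor $\gamma\in(0,1)$. Let $0<\alpha<\bar\alpha_n$ and define*
$$\beta=\frac{\alpha}{\bar\alpha_n},\qquad \rho=\frac{\gamma+\sqrt{\gamma^2+4(1-\gamma)\beta}}{2}\in(\gamma,1).$$
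*Then every iPI sequence with parameter $\alpha$ satisfies*
$$\|V_{k+1}-V^*\|\le\frac{2\rho^k}{1-\rho}\,\|r(V_0)\|\quad(k\ge0),\qquad \sum_{k=0}^\infty\|r(V_k)\|\le\frac{\|r(V_0)\|}{\bar\alpha_n-\alpha}.\tag{6}$$

*Proof.* Let $\phi_k=\Psi(TW_k)$ and $\psi_k=\sigma\|TW_k-V^*\|$. Since $TW_k\in\mathcal D$, Lemma 2 gives $0\le\phi_k\le\psi_k$. Since $\sigma\ge1$,
$$\frac{2\gamma\sigma}{1-\gamma}+1=\frac{2\sigma}{1-\gamma}-2\sigma+1\le\frac1{\bar\alpha_n}.\tag{7}$$

We first prove that
$$\phi_{k+1}+R_{k+1}\le\phi_k+\beta R_k.\tag{8}$$
Suppose that $R_{k+1}>\varepsilon_{k+1}$. As $r(V_{k+1})\ge-\varepsilon_{k+1}e$, the norm of $r(V_{k+1})$ is attained at a positive entry. Hence $\|r(W_{k+1})\|=R_{k+1}+\varepsilon_{k+1}$. Lemma 2 and (5) then give
$$\phi_{k+1}+R_{k+1}\le\Psi(W_{k+1})-\varepsilon_{k+1}\le\phi_k+\Big(\frac{2\sigma}{1-\gamma}-1\Big)\varepsilon_{k+1}=\phi_k+\beta R_k.$$
Suppose instead that $R_{k+1}\le\varepsilon_{k+1}$. Applying $T$ to the second part of (5) and using $T^2W_k\le TW_k$, we get $TW_{k+1}\le TW_k+2\gamma\varepsilon_{k+1}e/(1-\gamma)$. By Lemma 2 and (7),
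$$\phi_{k+1}+R_{k+1}\le\phi_k+\Big(\frac{2\gamma\sigma}{1-\gamma}+1\Big)\varepsilon_{k+1}\le\phi_k+\beta R_k.$$
This proves (8). Next, contractivity, the inequality $W_{k+1}\ge V^*$, (5) and (7) give
$$\psi_{k+1}\le\gamma\sigma\|W_{k+1}-V^*\|\le\gamma\psi_k+\frac{2\gamma\sigma}{1-\gamma}\varepsilon_{k+1}\le\gamma\psi_k+\beta R_k.\tag{9}$$
At the initial point, (2) implies $\|W_0-V^*\|\le2R_0/(1-\gamma)$. Thus, by contractivity and (7),
$$\phi_0+R_0\le\psi_0+R_0\le\frac{R_0}{\bar\alpha_n}\le\frac{2\sigma R_0}{1-\gamma}.\tag{10}$$
Summing (8) gives $(1-\beta)\sum_{k=0}^KR_k\le\phi_0+R_0$ for every $K$. Together with (10), this proves the second bound in (6).

For the first bound, let $\omega=(\rho-\gamma)/(1-\gamma)\in(0,1)$. Then $\rho\omega=\beta$ and $(1-\omega)(\rho-\gamma)=\omega(1-\rho)$. Define
$$L_k=\omega(\phi_k+R_k)+(1-\omega)\psi_k.$$
From (8) and (9) we obtain
$$L_{k+1}\le\omega\phi_k+(1-\omega)\gamma\psi_k+\beta R_k=\rho L_k-\omega(1-\rho)(\psi_k-\phi_k)\le\rho L_k.$$
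Consequently $L_k\le2\sigma\rho^kR_0/(1-\gamma)$, by (10).

Finally, (2), (4) and (5) give $\|V_{k+1}-V^*\|\le\|TW_k-V^*\|+\alpha R_k/(1-\gamma)$. Since $\sigma/(1-\gamma)\le1/\bar\alpha_n$ and $\beta\le\omega$,
$$\sigma\|V_{k+1}-V^*\|\le\psi_k+\omega R_k\le\frac{L_k}{1-\omega}=\frac{1-\gamma}{1-\rho}\,L_k\le\frac{2\sigma\rho^k}{1-\rho}\,R_0.\qquad∎$$

Inequality (9) is an error propagation bound of the kind used in [3, 10]. The exact dependence on $n$ comes from (8). As $\alpha\to0$, the rate $\rho$ tends to $\gamma$, the classical global rate of exact PI. The identity $(1-\rho)(1+\rho-\gamma)=(1-\gamma)(1-\beta)$ shows that $1-\rho\ge(1-\gamma)(1-\beta)/2$.

Theorem 4 also makes the local rates of [5, 6] valid from every starting point. The assumption on spurious selection functions in [6, Assumption 1] is not needed.

**Corollary 5 (local rate from any starting point).** *Suppose that (4) holds with $\alpha_k$ in place of $\alpha$, where $\limsup_k\alpha_k<\bar\alpha_n$. Then $V_k\to V^*$. For all large $k$, the policy $\pi_{k+1}$ is optimal and*
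$$\|V_{k+1}-V^*\|\le\frac{1+\gamma}{1-\gamma}\,\alpha_k\|V_k-V^*\|.$$
*In particular, the convergence is Q-superlinear if $\alpha_k\to0$.*

*Proof.* Theorem 4, applied to a tail of the sequence, gives $V_k\to V^*$. A policy $\pi$ that is greedy for infinitely many $V_k$ satisfies $T_\pi V^*=TV^*=V^*$ by continuity, so it is optimal. There are finitely many policies, hence $V^{\pi_{k+1}}=V^*$ for large $k$. The estimate now follows from (2) and (4). ∎

### 4.2 Inner Solvers and Sharpness of the Threshold

#### 4.2.1 Preconditioned Richardson's Method

The preconditioned Richardson iteration for evaluating $\pi$ is $\theta_{j+1}=\theta_j-D^{-1}r^\pi(\theta_j)$, where $D$ is non-singular and may depend on $\pi$. We show that this class of solvers attains the threshold for every $n\ge2$. The construction closes the stay-or-move chain of [3, Section 6.2] into a ring. The ring keeps the Bellman residual large at every step, so that (4) keeps admitting the errors that sustain the cycle.

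**Theorem 6 (sharpness for every number of states).** *Let $n\ge2$, $\gamma\in(0,1)$ and $\bar\alpha_n\le\alpha<1$. There is a deterministic MDP with $n$ states, two actions and a unique optimal policy that admits a non-constant periodic iPI sequence with parameter $\alpha$. The sequence is generated by preconditioned Richardson iterations whose residuals contract by a factor at most $\alpha$.*

*If $\alpha>\bar\alpha_n$, the example can be chosen so that the greedy policies are unique and the sequence remains an iPI sequence under all sufficiently small perturbations of the costs and transition probabilities.*

*Proof.* Let $\mathcal S=\mathbb Z/n\mathbb Z$ and fix $X$ with
$$\frac{2}{1-\gamma^2}<X\le\frac{2}{1-\gamma}.$$
In state $i$, the action *move* leads to $i-1$ at zero cost. The action *stay* leads to $i$ at cost $c=(1-\gamma)(X-2)>0$. Thus $V^*=0$, and always moving is the only optimal policy. Let $\pi_k$ stay in state $k$ and move elsewhere, and define
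$$V_k(k+j)=\gamma^jX-1,\qquad j=0,\dots,n-1.$$

We check that $\pi_{k+1}$ is greedy for $V_k$. In state $k+j$ with $1\le j\le n-1$, the one-step value of staying minus that of moving is
$$c+\gamma^{j+1}X-\gamma^jX=(1-\gamma)\big[(1-\gamma^j)X-2\big].$$
This is non-positive for $j=1$ and positive for $j\ge2$. In state $k$ the difference is $c+(\gamma-\gamma^n)X>0$. So $\pi_{k+1}$ is greedy, and it is the only greedy policy when $X<2/(1-\gamma)$.

The vector $r^{\pi_{k+1}}(V_{k+1})$ equals $(1-\gamma)(X-1)-c=1-\gamma$ in state $k+1$, and $-(1-\gamma)$ elsewhere. On the other hand,
$$\|r(V_k)\|\ge r(V_k)(k)=(1-\gamma^n)X-(1-\gamma).$$
For $X=2/(1-\gamma)$ the right-hand side equals $(1-\gamma)/\bar\alpha_n$, so (4) holds. If $\alpha>\bar\alpha_n$, then (4) holds strictly for some $X<2/(1-\gamma)$. In that case greediness and (4) amount to finitely many strict inequalities, which survive small perturbations of the data.

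It remains to specify the solver. Write $v=r(V_k)$ and $f=r^{\pi_{k+1}}(V_{k+1})$, and choose $s$ with $|v(s)|=\|v\|$. Let $Z$ be the matrix whose column $s$ is $f/v(s)$ and whose other columns vanish. Then $Zv=f$ and $\|Z\|\le\alpha<1$. With $D=(I-Z)^{-1}(I-\gamma P^{\pi_{k+1}})$, each Richardson step multiplies the residual by $Z$. The inner loop therefore stops after one step and returns $V_{k+1}$. ∎

The perturbed MDPs include ones in which all transition probabilities are positive. Hence the threshold does not improve on the ergodic or regular MDPs of [6]. Since $\bar\alpha_n<(1-\gamma)/(1+\gamma)$ for $n\ge2$, the ball in [6, Theorem 16] cannot be replaced by $\{V^*\}$ on the whole parameter range of that theorem.

Theorem 6 also shows that [6, Proposition 15] needs a correction. That proposition asserts global contraction for $\gamma<\sqrt2-1$ and $\alpha<(1-2\gamma-\gamma^2)/(1+\gamma)$. This range contains $(\gamma,\alpha)=(0.1,0.7)$, where $\bar\alpha_2=9/13<0.7$ and a two-state cycle exists. Its proof applies the stopping condition to $\Delta V_k+(I-\gamma P^{\pi_{k+1}})r(V_k)$, with $\Delta V_k=V_{k+1}-V_k$, whereas the condition controls $r(V_k)+(I-\gamma P^{\pi_{k+1}})\Delta V_k$.

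#### 4.2.2 GMRES

The preconditioners above were tailored to the example. We now consider iGMRES-PI, which uses GMRES in exact arithmetic, without restarts or preconditioning, and returns the first inner iterate that satisfies (4).

For the matrix $I-\gamma P$ and initial residual $v$, the $j$-th GMRES residual is $p_j(P)v$, where [12]
$$p_j\in\arg\min\big\{\|p(P)v\|_2:\ \deg p\le j,\ p(1/\gamma)=1\big\}.\tag{11}$$
Greenbaum, Pták and Strakoš [8] showed that GMRES convergence curves can be prescribed by choosing the linear system. We follow that idea under two further constraints: $P$ must be stochastic, and the residual must be reproduced at every outer iteration. The first lemma deals with stochasticity.

**Lemma 7.** *Let $\chi$ be a non-constant polynomial with all roots in the open unit disc, let $\langle\cdot,\cdot\rangle$ be an inner product on $\mathbb R[x]/(\chi)$, and let $\eta>0$. There exist a row-stochastic matrix $Q$ and a vector $w$ with $\|w\|\le\eta$ such that $\|p(Q)w\|_2^2=\langle p,p\rangle$ for every polynomial $p$.*

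*Proof.* In the monomial basis of $\mathbb R[x]/(\chi)$, let $C$ represent multiplication by $x$, let $\xi$ represent the polynomial $1$, and let $H$ be the Gram matrix. Then $p(C)\xi$ represents $p$, and $\|\xi\|=1$. The eigenvalues of $C$ are the roots of $\chi$, so $\|C^h\|\le1$ for some $h\ge2$.

Let $E_0$ be the vertical stack of $I,C,\dots,C^{h-1}$. Choose $t>0$ so small that $t\|E_0\|\le\eta$ and $H/(2t^2)-E_0^\top E_0$ is positive definite, and write this matrix as $F^\top F$. Replacing each row of $F$ by $m^2$ copies of that row divided by $m$ preserves $F^\top F$, so we may assume $\|F\|\le1$. The vertical stack $E$ of $E_0$ and $F$ then satisfies $2t^2E^\top E=H$ and $\|E\|=\|E_0\|$.

Each block of $EC$ is a block of $E$ multiplied on the left by a matrix of norm at most one. Indeed, $C,\dots,C^{h-1}$ are themselves blocks of $E$, and the other two are $C^h\cdot I$ and $F\cdot C$. Hence $EC=BE$ for a square matrix $B$ with $\|B\|\le1$.

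We remove the signs by the standard doubling of coordinates. Write $B=B^+-B^-$ with entrywise positive and negative parts, let $\Delta$ be diagonal with $\Delta_{ii}=(1-\sum_j|B_{ij}|)/2$, and set
$$Q=\begin{bmatrix}B^++\Delta&B^-+\Delta\\B^-+\Delta&B^++\Delta\end{bmatrix},\qquad w=t\begin{bmatrix}E\xi\\-E\xi\end{bmatrix}.$$
Then $\|w\|\le\eta$, and $Q$ is row-stochastic and maps $(y,-y)$ to $(By,-By)$. Thus $p(Q)w=t\,(Ep(C)\xi,-Ep(C)\xi)$, whose squared Euclidean norm is $\langle p,p\rangle$. ∎

The next lemma appends two Markov chains that force GMRES to select a given polynomial. Their residuals are preserved up to sign, so they can be reused indefinitely.

**Lemma 8.** *Let $P$ be row-stochastic, let $v$ be a vector and let $\alpha\in(0,1)$. Let $q$ be a polynomial of degree $d\ge1$ with $q(1/\gamma)=1$, and put $f=q(P)v$. Assume that*

1. *$\|f\|\le\alpha\|v\|$;*
2. *$f^\top(v-f)>0$;*
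3. *$q-1$ and $q+1$ have divisors $\chi_+$ and $\chi_-$, respectively, with all roots in the open unit disc and with $\deg\chi_++\deg\chi_->d$.*

*Then there are row-stochastic matrices $Q_\pm$ and vectors $w_\pm$ with the following property. For either sign $s=\pm1$, GMRES with matrix $I-\gamma\operatorname{diag}(P,Q_+,Q_-)$ and initial residual $(v,w_+,sw_-)$ first meets the stopping condition at iteration $d$, with residual $(f,w_+,-sw_-)$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $d$, and let $\mathcal X_\pm=\mathbb R[x]/(\chi_\pm)$. Note that $q=\pm1$ in $\mathcal X_\pm$. The polynomials $\chi_\pm$ are non-constant and coprime, and their product has degree greater than $d$. So the natural map $\mathcal P\to\mathcal X_+\oplus\mathcal X_-$ is injective, and its dual is surjective.

Fix $\kappa>\frac12f^\top(v+f)$. There are linear functionals $\ell_\pm$ on $\mathcal X_\pm$ with
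$$\ell_+(p)-\ell_-(p)=\kappa\,p(1/\gamma)-f^\top p(P)v\qquad(p\in\mathcal P).\tag{12}$$
Taking $p=1+q$ and $p=1-q$ gives
$$2\ell_+(1)=2\kappa-f^\top(v+f)>0,\qquad 2\ell_-(1)=f^\top(v-f)>0.$$
Choose positive semidefinite symmetric forms $S_\pm$ on $\mathcal X_\pm$ whose kernels are exactly the constants. For $\Lambda>0$, define
$$\langle p,p'\rangle_\pm=\frac{\ell_\pm(p)\,\ell_\pm(p')}{\ell_\pm(1)}+\Lambda S_\pm(p,p').$$
These are inner products, and $\langle1,p\rangle_\pm=\ell_\pm(p)$.

Apply Lemma 7 with $\eta=\alpha\|v\|$ to obtain $Q_\pm$ and $w_\pm$. Since $q\mp1$ vanishes in $\mathcal X_\pm$, we have $q(Q_\pm)w_\pm=\pm w_\pm$. For either $s$, the initial residual has infinity-norm $\|v\|$. The squared objective in (11) for the enlarged system is $G(p,p)$, where
$$G(p,p')=(p(P)v)^\top p'(P)v+\langle p,p'\rangle_++\langle p,p'\rangle_-.$$
By the injectivity above, $G$ is positive definite on $\mathcal P$.

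Consider iteration $d$. By (12),
$$G(q,p)=f^\top p(P)v+\ell_+(p)-\ell_-(p)=\kappa\,p(1/\gamma)\qquad(p\in\mathcal P).$$
Every feasible $p$ therefore satisfies $G(q,p-q)=0$, and hence $G(p,p)=G(q,q)+G(p-q,p-q)$. So $p_d=q$ for every $\Lambda$. The resulting residual $(f,w_+,-sw_-)$ has infinity-norm at most $\alpha\|v\|$, and the stopping condition is met.

Now consider an iteration $j<d$, and put $S=S_++S_-$. By optimality of $p_j$,
$$\Lambda S(p_j-1,p_j-1)=\Lambda S(p_j,p_j)\le G(1,1)=\|v\|_2^2+\ell_+(1)+\ell_-(1),\tag{13}$$
and the right-hand side does not depend on $\Lambda$.

We claim that $S$ is positive definite on $\{p:\deg p<d,\ p(1/\gamma)=0\}$, a space that contains $p_j-1$. If $p$ lies in this space and $S(p,p)=0$, then $p$ equals constants $c_\pm$ in $\mathcal X_\pm$. Injectivity forces $p=\frac12(c_++c_-)+\frac12(c_+-c_-)q$. Since $\deg p<d$, the polynomial $p$ is constant, and $p(1/\gamma)=0$ gives $p=0$.

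Thus (13) implies $p_j\to1$ as $\Lambda\to\infty$. As $\alpha<1$, for large $\Lambda$ we have $\|p_j(P)v\|>\alpha\|v\|$ for all $j<d$. GMRES therefore does not stop before iteration $d$. ∎

**Theorem 9 (exact threshold for iGMRES-PI).** *Let $\gamma,\alpha\in(0,1)$. Then iGMRES-PI with parameter $\alpha$ converges to $V^*$ on every finite MDP with discount factor $\gamma$, from every starting point, if and only if $\alpha\le\bar\alpha_\infty$. For $\alpha>\bar\alpha_\infty$ it has a non-constant periodic orbit on an MDP with two actions, regardless of how ties are broken.*

*Proof.* GMRES meets (4) after finitely many steps, and $\bar\alpha_\infty<\bar\alpha_n$ for all $n$. Sufficiency therefore follows from Theorem 4. Now let $\alpha>\bar\alpha_\infty$ and put $\delta=1-\gamma$. We construct a periodic iPI sequence, express its steps through a single polynomial, and apply Lemma 8.

*The periodic sequence.* Choose a number $c$ and an even integer $N\ge4$ such that
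$$\frac{2\gamma}{1-\gamma^2}<c<\frac{2\gamma}{1-\gamma},\qquad R:=c+1+\gamma-\gamma^{N-1}(\gamma c+2)\ge\frac{\delta}{\alpha}.\tag{14}$$
This is possible because $R\to(1+2\gamma-\gamma^2)/(1-\gamma)=\delta/\bar\alpha_\infty$ as $c\to2\gamma/(1-\gamma)$ and $N\to\infty$. The MDP has three kinds of states:

- two absorbing states $z_0,z_1$ with zero cost, indexed modulo 2;
- ring states $i\in\mathbb Z/N\mathbb Z$, where *move* leads to $i-1$ at zero cost and *exit* leads to $z_i$ at cost $c$;
- $K$ copies of a state $y$, whose two actions lead to $z_0$ and to $z_1$ at zero cost.

The number $K$ is chosen below. Let $\pi_k$ exit in ring state $k$, move in the other ring states, and go from each $y$ to $z_k$. Define
$$V_k(z_k)=V_k(y)=1,\qquad V_k(z_{k+1})=-1,\qquad V_k(k+j)=u_j\quad(0\le j<N),$$
where $u_0=c+1$ and $u_j=\gamma^{j-1}(\gamma c+2)-1$ for $j\ge1$.

In ring state $k+j$ with $1\le j\le N$, the one-step values of exiting and moving under $V_k$ are $c+(-1)^j\gamma$ and $\gamma u_{j-1}$. By (14),
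$$c-\gamma<\gamma u_0,\qquad \gamma u_{j-1}\le\gamma u_1=\gamma^2c+\gamma<c-\gamma\quad(j\ge2).$$
In $y$, going to $z_{k+1}$ is strictly better than going to $z_k$. Hence $\pi_{k+1}$ is the only greedy policy for $V_k$, up to the identical actions in the absorbing states.

Put $P=P^{\pi_{k+1}}$, $v=r(V_k)$ and $f=r^{\pi_{k+1}}(V_{k+1})$. With $b=1+\gamma-(1-\gamma)c>0$, substitution gives the following entries.

| state | $z_k$ | $z_{k+1}$ | $y$ | $k+1$ | $k+2$ | $k+3,\dots,k+N-1$ | $k+N$ |
|---|---|---|---|---|---|---|---|
| $v$ | $\delta$ | $-\delta$ | $1+\gamma$ | $b$ | $-\delta$ | $-\delta$ | $R$ |
| $f$ | $-\delta$ | $\delta$ | $\delta$ | $\delta$ | $\delta$ | $-\delta$ | $-\delta$ |

Up to a relabeling of the states, $(P,v,f)$ does not depend on $k$. Condition 1 of Lemma 8 holds because $\|f\|=\delta\le\alpha R$. Each copy of $y$ contributes $2\gamma\delta>0$ to $f^\top(v-f)$, and the other terms do not depend on $K$. We fix $K$ large enough for condition 2 to hold.

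*The polynomial.* Let $q=\sum_tq_tx^t$ satisfy
$$q_0=q_1=0,\qquad q_t=-\frac{2\delta}{b+\delta}\quad(2\le t<N),\qquad q(1)=-1,\qquad q(1/\gamma)=1.\tag{15}$$
We verify that $q(P)v=f$. In the absorbing states this follows from $q(1)=-1$. In $y$ we have $(P^tv)(y)=-\delta$ for $t\ge1$, so $(q(P)v)(y)=\delta$. In ring state $k+j$ with $1\le j\le N$, and for $t\ge1$, the entry $(P^tv)(k+j)$ equals $b$ if $t=j-1$ and $-\delta$ otherwise. Since $q_0=0$,
$$(q(P)v)(k+j)=\delta+(b+\delta)q_{j-1}=f(k+j).$$

A polynomial $\bar q$ of degree at most $N+1$ satisfying (15) exists, because the last two conditions form a non-singular linear system for the coefficients of $x^N$ and $x^{N+1}$. For $\mu>0$, the polynomial
$$q(x)=\bar q(x)+\mu\,x^N(1-x)(1-\gamma x)$$
also satisfies (15) and has degree $d=N+2$. For large $\mu$, the second term exceeds both $\bar q-1$ and $\bar q+1$ in modulus on the circle $|x|=1/2$. By Rouché's theorem, $q-1$ and $q+1$ then each have exactly $N$ roots inside this circle, counted with multiplicity. These roots are closed under conjugation and define real divisors $\chi_\pm$ of degree $N$. Since $2N>N+2$, condition 3 holds.

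*The enlarged MDP.* Take $Q_\pm$ and $w_\pm$ from Lemma 8. Append two closed sets of states with zero cost and with transition matrices $Q_+$ and $Q_-$ under both actions. Extend the iterates by
$$\widehat V_k=\big(V_k,\ (I-\gamma Q_+)^{-1}w_+,\ (-1)^k(I-\gamma Q_-)^{-1}w_-\big).$$
The Bellman residual of $\widehat V_k$ is $(v,w_+,(-1)^kw_-)$, and every greedy policy has transition matrix $\operatorname{diag}(P,Q_+,Q_-)$. Relabeling states affects neither (11) nor (4). By Lemma 8, the inner loop therefore returns a vector whose evaluation residual is $(f,w_+,(-1)^{k+1}w_-)$. The evaluation residual determines the vector, so this vector is $\widehat V_{k+1}$. Hence iGMRES-PI started at $\widehat V_0$ generates the non-constant $N$-periodic sequence $\{\widehat V_k\}$. ∎

## 5 Numerical Values of the Thresholds

The table compares the local bound of [6] with the exact global thresholds.

| $\gamma$ | $\frac{1-\gamma}{1+\gamma}$ | $\bar\alpha_2$ | $\bar\alpha_{10}$ | $\bar\alpha_{100}$ | $\bar\alpha_\infty$ |
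|---|---|---|---|---|---|
| $0.5$ | $0.333$ | $0.200$ | $0.143$ | $0.143$ | $0.143$ |
| $0.9$ | $5.26\cdot10^{-2}$ | $2.70\cdot10^{-2}$ | $7.74\cdot10^{-3}$ | $5.03\cdot10^{-3}$ | $5.03\cdot10^{-3}$ |
| $0.99$ | $5.03\cdot10^{-3}$ | $2.52\cdot10^{-3}$ | $5.23\cdot10^{-4}$ | $7.89\cdot10^{-5}$ | $5.00\cdot10^{-5}$ |

As $\gamma\to1$, we have $\bar\alpha_n\sim(1-\gamma)/(2n)$ for fixed $n$, while $\bar\alpha_\infty\sim(1-\gamma)^2/2$. The condition $\alpha\le\bar\alpha_\infty$ is equivalent to $(1-\gamma)^2\ge2\alpha/(1+\alpha)$. For example, the default value $\alpha=10^{-4}$ of madupite [7] guarantees global convergence on every MDP with $\gamma\le0.985$, provided each inner loop ends with (4) satisfied.

## 6 Conclusions

On MDPs with $n\ge2$ states, inexact policy iteration converges globally for all inner solvers exactly when $\alpha<\bar\alpha_n$, and the convergence is then linear. Over all finite MDPs the exact condition is $\alpha\le\bar\alpha_\infty$, even when the inner solver is fixed to be GMRES. These are worst-case statements, and larger values of $\alpha$ may work well on a given problem.

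The GMRES construction gives no useful bound on the number of auxiliary states. The threshold of iGMRES-PI for a fixed $n$ remains open, as do the thresholds for GMRES with short restarts and for the minimal residual method.
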